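\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Corrective Frank-Wolfe Algorithms Terminate\\ in Polynomially Many Steps on Well-Conditioned Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

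\begin{document}
\maketitle

\begin{abstract}
Corrective Frank-Wolfe algorithms converge linearly at a rate set by an affine invariant condition number $\Gamma$. This number is finite for smooth strongly convex objectives on any polytope, and on any compact convex set with the optimum in its interior. We prove that $\Gamma$ also bounds the time to reach the optimum \emph{exactly}. Let $d$ be the dimension of the optimal face. With exact corrections, simplicial decomposition, fully-corrective Frank-Wolfe, and Wolfe's minimum-norm-point algorithm (for strongly convex quadratics) all stop after $O\big((d+1)\Gamma\log((d+2)\Gamma)\big)$ iterations. No strict complementarity or rationality of the data is assumed. The bound is tight up to the logarithm when $\Gamma=O(d)$. As a consequence, Wolfe's algorithm with its original insertion rule is strongly polynomial for Euclidean projection onto matroid, matroid intersection, matching and unit-capacity flow polytopes.
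\end{abstract}

Lacoste-Julien and Jaggi \cite{LJ13} showed that away steps make the Frank-Wolfe algorithm \cite{FW56} linearly convergent for smooth strongly convex objectives on polytopes. Their rate sees the domain only through its diameter and its \emph{pyramidal width}, and it is the same wherever the optimum lies. They later extended the analysis to the corrective variants \cite{LJ15}, which re-optimize over a set of stored vertices after each call to the linear oracle.

The corrective variants \cite{Hol74,Wol76,Hoh77} are, however, \emph{finite} algorithms on polytopes, like the simplex method. They return the exact optimum together with a decomposition into vertices. A linear rate does not say when this happens. The optimum can be arbitrarily close to a face, or to the convex hull of a wrong set of vertices, so the accuracy that certifies optimality can be arbitrarily small. The location of the optimum, which \cite{LJ13} removed from the rate, thus comes back in the running time. The alternative is to count vertices or active sets, which gives exponential bounds even on the cube.

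\paragraph{Contributions.}
We remove the location of the optimum from the running time as well. Let $\Gamma$ be the condition number of Section~\ref{sec:constants}, which is at most the one behind the away-step rate of \cite{LJ13}, and assume that it is finite.
\begin{itemize}
\item For algorithms that correct exactly and discard inactive atoms, the active set grows at a guaranteed speed: after $k$ iterations it has at least $k/(12\Gamma\ln(7\Gamma))$ elements. These are affinely independent, so the algorithm must stop (Theorem~\ref{thm:prune}).
\item Hence Wolfe's algorithm is strongly polynomial for well-conditioned quadratics on many classical combinatorial polytopes (Corollary~\ref{cor:lattice}).
\item A different argument gives nearly the same bound when all atoms are kept. It tolerates inexact corrections: the final error is at most twice their tolerance, after a number of oracle calls that does not depend on the tolerance (Theorem~\ref{thm:full}).
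\item The product $d\,\Gamma$ is necessary when $\Gamma=O(d)$ (Theorem~\ref{thm:lower}). Away steps alone admit no bound of this kind (Proposition~\ref{prop:away}).
\end{itemize}
The bounds are polynomial in $\Gamma$, which can be exponentially large for badly shaped polytopes \cite{RS20}. They make no claim of polynomial time for general linear programs or general submodular functions.

\paragraph{Related Work.}
Linear rates go back to \cite{GM86} for interior optima, and to \cite{GH16,LJ13,LJ15,BS17} for arbitrary optima on polytopes. Pe\~na and Rodr\'iguez \cite{PR19} identified the pyramidal width with the facial distance used below. Under strict complementarity, \cite{BRZ20} bound the time for away steps to identify the optimal face in terms of the complementarity margin, and \cite{HRBDP25} prove finite convergence of several corrective methods on quadratics.

For Wolfe's algorithm, \cite{CJK14} prove an $O(1/k)$ rate and deduce a pseudo-polynomial bound for submodular minimization. De Loera, Haddock and Rademacher \cite{DHR20} show that the method is exponential under the minimum-norm insertion rule, and \cite{DM26} relate it to the simplex method. We know of no earlier termination bound for these algorithms that is polynomial in the dimension and the condition number alone.

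The closest results in spirit concern other greedy methods. Ye \cite{Ye11} and Kitahara and Mizuno \cite{KM13} turn a linear rate of the simplex method into a bound on the number of pivots. They need a lower bound on the positive entries of all basic feasible solutions, and no such bound exists for our weights. Zhang \cite{Zha11} obtains an accuracy-free bound for orthogonal matching pursuit under restricted strong convexity in the coefficients, whereas our atoms can be highly dependent. Strongly polynomial algorithms designed for classes of quadratic programs appear in \cite{GS90,Veg16,CLM26}, following Tardos \cite{Tar86}. Exact methods in oracle models appear in \cite{FT87,DVZ22}. Our point is that the classical algorithms need no rounding, scaling or variable fixing to obtain such guarantees.

\section{Frank-Wolfe Algorithms, and Corrections}\label{sec:alg}

Let $\V\subset\R^n$ be a compact set of \emph{atoms}, which need not be extreme points, and let $\D:=\conv(\V)$. We minimize over $\D$ a function $f$ that is convex and differentiable on a neighborhood of $\D$. Write $f^*$ for the optimal value. The \emph{optimal face} $\F$ is the smallest face of $\D$ containing all minimizers, and $d:=\dim\F$.

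\begin{center}
\fbox{\begin{minipage}{0.86\textwidth}
\textbf{Algorithm 1:} Corrective Frank-Wolfe\\[1mm]
Choose $x_0\in\V$ and set $\Sc_0:=\{x_0\}$\\
\textbf{for} $k=0,1,2,\dots$\\
\hspace*{5mm} Take $s_k\in\argmin_{v\in\V}\ip{\nabla f(x_k)}{v}$ \hfill\emph{(ties broken arbitrarily)}\\
\hspace*{5mm} Set $g_k:=\ip{\nabla f(x_k)}{x_k-s_k}$, and \textbf{stop} if $g_k=0$\\
\hspace*{5mm} Compute $\Sc_{k+1}\subseteq\Sc_k\cup\{s_k\}$ and $x_{k+1}\in\conv(\Sc_{k+1})$ \hfill\emph{(the correction)}
\end{minipage}}
\end{center}

The algorithm stops at $x_k$ exactly when $x_k$ is optimal, and we then say that it took $k$ iterations. Throughout,
\[
h_k:=f(x_k)-f^*,\qquad \ell_k(y):=\ip{\nabla f(x_k)}{x_k-y}.
\]
The function $\ell_k$ is affine, and $f(x_k)-f(y)\le\ell_k(y)\le g_k=\ell_k(s_k)$ for all $y\in\D$.

\paragraph{Simplicial Decomposition \cite{Hoh77}.}
Minimize $f$ over $\conv(\Sc_k\cup\{s_k\})$, and keep only the atoms of positive weight.

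\paragraph{Wolfe's Algorithm \cite{Wol76}.}
Here $f(x)=\frac12x^\top Qx+c^\top x$ with $Q$ positive definite. Start from $\Sc:=\Sc_k\cup\{s_k\}$ and the weights $\alpha$ of $x_k$, with $\alpha_{s_k}=0$. Compute the affine weights $\lambda$ of the minimizer of $f$ over $\aff(\Sc)$. Move $\alpha$ along the segment to $\lambda$ as far as nonnegativity allows, and delete the atoms whose weight is now zero. Repeat this until $\lambda$ is reached. One iteration of Algorithm~1 is thus one major cycle, and it only solves linear systems.

\paragraph{Fully-Corrective Frank-Wolfe \cite{Hol74,LJ15}.}
Keep every atom: $\Sc_{k+1}:=\Sc_k\cup\{s_k\}$. Given a tolerance $\eta\ge0$, return a point $x_{k+1}\in\conv(\Sc_{k+1})$ that is no worse than the best point of $[x_k,s_k]$ and satisfies $\ell_{k+1}\le\eta$ on $\Sc_{k+1}$. For $\eta=0$ this is exact minimization over $\conv(\Sc_{k+1})$.

\section{An Affine Invariant Condition Number}\label{sec:constants}

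\paragraph{Smoothness.}
The \emph{curvature constant} $C_f$ of \cite{Jag13} is the smallest number such that
\begin{equation}\label{eq:Cf}
f(x+\gamma(s-x))\le f(x)+\gamma\ip{\nabla f(x)}{s-x}+\tfrac{\gamma^2}{2}C_f
\qquad(x,s\in\D,\ \gamma\in[0,1]).
\end{equation}
We assume $0<C_f<\infty$. If $\nabla f$ is $L$-Lipschitz for a norm in which $\D$ has diameter $M$, then $C_f\le LM^2$.

\paragraph{Strong Convexity.}
For a finite set $\Sc\subseteq\V$ and $x\in\conv(\Sc)$, the pairwise gap is
$g(x,\Sc):=\max_{v\in\Sc,\,s\in\V}\ip{\nabla f(x)}{v-s}$. We define
\begin{equation}\label{eq:mu}
\mu_f:=\inf_{\substack{\Sc,\ x\in\conv(\Sc)\\ y\in\D,\ f(y)<f(x)}}\ \frac{2\,g(x,\Sc)^2}{\ip{\nabla f(x)}{x-y}},
\qquad\qquad
\Gamma:=\max\Big\{1,\frac{C_f}{\mu_f}\Big\}.
\end{equation}
Both constants are built from values of $f$ and directional derivatives between feasible points. They are therefore unchanged when the problem is pulled back by an affine map that sends the new atoms onto $\V$, even if the map is not injective.

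\paragraph{Interpretation.}
The constant $\mu_f$ is a variant of the geometric strong convexity constant $\mu_f^{\mathsf A}$ of \cite{LJ13}, and it covers both settings of that paper. For finite $\V$, the \emph{facial distance} is the minimum of $\dist(\G,\conv(\V\setminus\G))$ over the nonempty proper faces $\G$ of $\D$. In the Euclidean norm it equals the pyramidal width \cite{PR19}.

\begin{lemma}\label{lem:interp}
If $\V$ is the vertex set of a polytope, then $\mu_f\ge\mu_f^{\mathsf A}$. Furthermore, let $f$ be $L$-smooth and $\mu$-strongly convex on $\D$ for an arbitrary norm. Then $\Gamma\le\frac{L}{\mu}\big(\frac{M}{\delta}\big)^2$ in each of the following cases:
\begin{itemize}
\item[(a)] $\V$ is finite and $\delta$ is its facial distance;
\item[(b)] $\V$ is compact and the minimizer has distance at least $\delta>0$ from the relative boundary of $\D$.
\end{itemize}
\end{lemma}

By invariance, case (a) also covers $f(x)=\varphi(Ax)$ with $\varphi$ smooth and strongly convex and $A$ arbitrary. The constants are then those of $\varphi$ and $A\V$.

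\section{Finite Termination of Wolfe's Algorithm and Simplicial Decomposition}

We call a correction \emph{pruning} if $x_{k+1}$ has positive weight on every atom of $\Sc_{k+1}$, if $\ell_{k+1}=0$ on $\Sc_{k+1}$, and if
\begin{equation}\label{eq:descent}
f(x_{k+1})\le f(x_k)-\gamma g_k+\tfrac{\gamma^2}{2}C_f\qquad\text{for all }\gamma\in[0,1].
\end{equation}
Simplicial decomposition is pruning, by first-order optimality and \eqref{eq:Cf}. For Wolfe's algorithm only \eqref{eq:descent} needs an argument, because one major cycle can delete many atoms.

\begin{lemma}\label{lem:wolfe}
The correction in Wolfe's algorithm is pruning.
\end{lemma}

\begin{theorem}\label{thm:prune}
Suppose that $\Gamma<\infty$ and that Algorithm~1 uses pruning corrections. Then every iterate $x_k$ satisfies
\[
k\ \le\ 12\,\Gamma\ln(7\Gamma)\cdot|\Sc_k| .
\]
In particular, the algorithm stops at an exact minimizer after at most $12\,(d+1)\,\Gamma\ln(7\Gamma)$ iterations.
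\end{theorem}

The proof fixes an iterate and looks backward in time. For each earlier time $k$, it compares the weight that this iterate puts on atoms inserted since time $k$ with $\sqrt{h_k}$. The ratio is bounded below. Going backward, it can grow only at the times when a surviving atom was inserted, and at every other time linear convergence makes it shrink.

By Lemma~\ref{lem:interp}(b), the theorem gives finite termination even on curved domains when the optimum is interior. On combinatorial polytopes it gives the following.

\begin{corollary}\label{cor:lattice}
Let $\V\subset\mathbb Z^n$ have $\ell_\infty$-diameter at most $K$. Suppose that $\D$ is described by any number of inequalities $a^\top x\le b$ with $a\in\mathbb Z^n$ and $\norm{a}_\infty\le\Delta$. Let $Q$ be positive definite with condition number $\kappa$. Then for every $c\in\R^n$ and every starting atom, Wolfe's algorithm minimizes $\frac12x^\top Qx+c^\top x$ over $\D$ exactly, using
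\[
O\big(\kappa K^2\Delta^2\,n^5\log(2\kappa K\Delta n)\big)
\]
oracle calls and linear systems. For $0/1$ polytopes of the form $\{x\in[0,1]^n:Ax=b\}$ the bound is $O(\kappa n^3\log(2\kappa n))$. On rational data the algorithm is strongly polynomial, provided that the linear oracle is strongly polynomial and that $\kappa$, $K$ and $\Delta$ are polynomially bounded in $n$.
\end{corollary}

Matroid polytopes, matroid intersection polytopes, matching polytopes of general graphs, and unit-capacity flow polytopes with integer demands all have $K=\Delta=1$. They also have strongly polynomial linear oracles, with matroids given by independence oracles \cite{Sch03}. Euclidean projection is the case $\kappa=1$.

The corollary also applies to the Fujishige-Wolfe algorithm for a submodular function $F+w$, where $F$ is integer-valued with marginal values in $[-K,K]$ and $w$ is an arbitrary real modular function. The base polytope of $F+w$ is a translate of that of $F$, so $O(K^2n^5\log(2Kn))$ major cycles suffice for every $w$.

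\section{Finite Termination of Fully-Corrective Frank-Wolfe}

When all atoms are kept, an old atom can regain weight without being returned by the oracle, and the backward argument fails. We show instead that each block of iterations finds an atom of $\F$ on which all later functions $\ell_k/g_k$ nearly vanish. A rank bound limits the number of such atoms.

\begin{theorem}\label{thm:full}
Suppose that $\Gamma<\infty$. Fully-corrective Frank-Wolfe with tolerance $\eta\ge0$ reaches $h_k\le2\eta$ for some
\[
k\ \le\ 1+2(d+1)\big\lceil 864\,\Gamma\ln\big(20(d+1)\Gamma\big)\big\rceil .
\]
For $\eta=0$ it therefore stops at an exact minimizer within this number of iterations.
\end{theorem}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
For all integers $1\le m<d$ there are a finite set $\V\subset\R^d$, a starting atom, and a point $w$ in the interior of $\D$ with the following properties. The objective $f(x)=\frac12\norm{x-w}_2^2$ has $\Gamma\le2^{13}m$, and each of the three algorithms of Section~\ref{sec:alg}, with exact corrections, takes exactly $(d-m)(m+1)$ iterations.
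\end{theorem}

For $m\le d/2$ this count is at least $dm/2$. So Theorems~\ref{thm:prune} and~\ref{thm:full} are tight up to their logarithms in the range $\Gamma=O(d)$. The example controls $\Gamma$ through Lemma~\ref{lem:interp}(b). We do not know whether the bound is also tight when expressed through the pyramidal width.

Away steps have the same guaranteed linear rate as the corrective variants, up to constants. Yet they admit no such termination bound, even if they are followed by an exact correction over all the vertices they have visited.

\begin{proposition}\label{prop:away}
Let $\D$ be the unit simplex in $\R^4$, on which every objective $\frac12\norm{x-w}_2^2$ has $\Gamma\le2$. For every $N$ there is a point $w\in\D$ that lies outside the convex hull of the vertices visited in the first $N$ iterations of the away-step algorithm of \cite{LJ13}, run with line search from $e_1$.
\end{proposition}

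\newpage
\appendix

\section{The Condition Number}

\subsection{Interpretation of $\mu_f$}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Fix $\Sc,x,y$ as in \eqref{eq:mu}. Put $g:=g(x,\Sc)$ and $\ell:=\ip{\nabla f(x)}{x-y}>0$.

\emph{Comparison with $\mu_f^{\mathsf A}$.} The constant of \cite{LJ13} is the infimum of
\[
2\,(\bar g/\ell)^2\,\big(f(y)-f(x)+\ell\big)
\]
over all $x,y\in\D$ with $\ell>0$, where $\bar g$ is the smallest pairwise gap over all expansions of $x$. For our pair, $0\le\bar g\le g$ and $0\le f(y)-f(x)+\ell\le\ell$. Hence $\mu_f^{\mathsf A}\le2g^2/\ell$.

For the other two claims it suffices to prove
\begin{equation}\label{eq:width}
\ell\le g\,\norm{x-y}/\delta .
\end{equation}
Indeed, strong convexity and $f(y)<f(x)$ give $\frac\mu2\norm{x-y}^2\le\ell$. Squaring \eqref{eq:width} then gives $\ell\le2g^2/(\mu\delta^2)$, so $\mu_f\ge\mu\delta^2$. We conclude using $C_f\le LM^2$, $\mu\le L$ and $\delta\le M$.

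\emph{Case (a).} We use the argument of \cite{PR19}. Write $x-y=t(u-z)$ with $t\in[0,1]$, $u\in\conv(\Sc)$ and $z\in\D$, choosing $t$ minimal. The minimum exists by compactness and is positive. Let $\G$ be the face that has $z$ in its relative interior.

Suppose that an expansion of $u$ over $\Sc$ gives positive weight to some $v\in\G$. For small $\theta>0$ we could write $u=\theta v+(1-\theta)u'$ and $z=\theta v+(1-\theta)z'$ with $u'\in\conv(\Sc)$ and $z'\in\G$. This would replace $t$ by $(1-\theta)t$, which is impossible. So $u\in\conv(\V\setminus\G)$, and $\norm{u-z}\ge\delta$. Therefore $\ell\le tg\le g\norm{x-y}/\delta$.

\emph{Case (b).} Let $x^*$ be the minimizer. The point $s:=x^*+\delta(y-x)/\norm{y-x}$ lies in $\D$. Since $\ip{\nabla f(x)}{x-x^*}\ge0$, we get $g\ge\ip{\nabla f(x)}{x-s}\ge\delta\ell/\norm{x-y}$.
\end{proof}

\subsection{Basic Estimates}

In this subsection and in the proofs of Theorems~\ref{thm:prune} and~\ref{thm:full}, we divide $f$ and $\eta$ by $C_f$. Thus $C_f=1$ and $1/\mu_f\le\Gamma$. We write
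\[
R:=\sqrt\Gamma,\qquad \eps(x):=\sqrt{2(f(x)-f^*)},\qquad \eps_k:=\eps(x_k).
\]
Taking $y$ optimal in \eqref{eq:mu} gives $f(x)-f^*\le2\Gamma g(x,\Sc)^2$, that is,
\begin{equation}\label{eq:PL}
\eps(x)\le2R\,g(x,\Sc)\qquad\text{for }x\in\conv(\Sc).
\end{equation}
The next lemma applies to every correction that satisfies \eqref{eq:descent}. This includes the fully-corrective one, by \eqref{eq:Cf}.

\begin{lemma}\label{lem:basic}
Assume \eqref{eq:descent} at every step. Let $k\ge1$, and suppose that $x_k$ is not optimal.
\begin{itemize}
\item[(i)] We have $0<g_k\le\eps_k\le1$ and $h_k-h_{k+1}\ge g_k^2/2$.
\item[(ii)] Let $y,v\in\D$ and $A\ge0$ satisfy $f(y)\le f(x_k)$, $\ip{\nabla f(y)}{v-y}=0$ and $\ell_k(y)\le Ag_k^2$. Then $\ell_k(v)\ge-(A+\frac12)g_k$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The choice $\gamma=0$ in \eqref{eq:descent} shows that $h_k$ is nonincreasing. The choice $\gamma=1$ gives $h_1\le h_0-g_0+\frac12\le\frac12$, so $\eps_k\le1$. The choice $\gamma=\eps_k$ gives $0\le h_{k+1}\le\eps_k^2-\eps_kg_k$, so $g_k\le\eps_k$. Finally, $\gamma=g_k$ gives the stated decrease.

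(ii) Let $\gamma:=g_k\in(0,1]$ and $z:=y+\gamma(v-y)$. By \eqref{eq:Cf}, $f(z)\le f(y)+\gamma^2/2\le f(x_k)+\gamma^2/2$. Hence
\[
-\gamma^2/2\le f(x_k)-f(z)\le\ell_k(z)=(1-\gamma)\ell_k(y)+\gamma\ell_k(v)\le A\gamma^2+\gamma\ell_k(v).
\]
Dividing by $\gamma$ proves the claim.
\end{proof}

\section{Finite Termination with Pruning Corrections}

\subsection{Progress in a Major Cycle}

We parameterize a major cycle by the weight of the new atom, as is usual for dual active-set methods \cite{GI83}.

\begin{proof}[Proof of Lemma~\ref{lem:wolfe}]
A major cycle ends at the minimizer of $f$ over the affine hull of the remaining atoms, all of which have positive weight. So $\ell_{k+1}=0$ on $\Sc_{k+1}$, and it remains to prove \eqref{eq:descent}. Write $\norm{u}_Q^2:=u^\top Qu$, so that $C_f=\max_{x,y\in\D}\norm{x-y}_Q^2$. Let $s:=s_k$. This atom lies outside $\aff(\Sc_k)$, because $\ell_k$ vanishes there and $\ell_k(s)>0$.

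During the cycle, let $z$ be the current point, $t$ the weight of $s$, and $T$ the set of the other atoms that remain. We maintain the following invariant: $\ip{\nabla f(z)}{v-s}$ has a common value $G\ge0$ for all $v\in T$. Initially $t=0$ and $G=g_k$.

Let $\pi$ be the $Q$-orthogonal projection of $s$ onto $\aff(T)$, and let $u:=s-\pi$. Then $0<\norm{u}_Q^2\le C_f$, and for every $v\in\aff(T)$,
\[
\ip{\nabla f(z+\tau u)}{v-s}=G-\tau\norm{u}_Q^2 .
\]
Thus the minimizer over $\aff(T\cup\{s\})$ is $z+(G/\norm{u}_Q^2)\,u$. The algorithm moves along $u$ without passing this point, so the invariant is kept. Along the move, $t$ increases by $\tau$, and
\[
\frac{df}{dt}=-G,\qquad \frac{dG}{dt}=-\norm{u}_Q^2\ge-C_f ,
\]
where the first identity is the case $v=\pi$ above. Deleting atoms of weight zero changes neither $z$ nor $G$.

The cycle ends when $G=0$, or when $T$ is empty and $t=1$. As $G\ge g_k-C_ft$ throughout, it continues at least until $t=\bar t:=\min\{1,g_k/C_f\}$. Since $G\ge0$, the total decrease of $f$ is at least
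\[
\int_0^{\bar t}(g_k-C_ft)\,dt=\max_{\gamma\in[0,1]}\big(\gamma g_k-\tfrac{\gamma^2}{2}C_f\big).\qedhere
\]
\end{proof}

\subsection{Termination Proof}

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
Fix an iterate $x_m=\sum_{v\in\Sc_m}\alpha_vv$ and put $p:=|\Sc_m|$. We show that $m\le12p\Gamma\ln(7\Gamma)$. We may assume $m\ge2$. The points $x_0,\dots,x_{m-1}$ are not optimal. Below, $k$ ranges over $1,\dots,m-1$.

\emph{The linear rate.} Since $\ell_k=0$ on $\Sc_k$, we have $g(x_k,\Sc_k)=g_k$. So \eqref{eq:PL} gives $g_k\ge\eps_k/(2R)$, and Lemma~\ref{lem:basic}(i) gives $h_{k+1}\le(1-\frac1{4\Gamma})h_k$. Thus
\begin{equation}\label{eq:rate}
\eps_{k+1}\le e^{-1/(8\Gamma)}\eps_k .
\end{equation}

\emph{Entry times.} For $v\in\Sc_m$, let $j(v)$ be the last index $j<m$ with $s_j=v$. If there is none, then $v=x_0$ and we set $j(v):=-1$. We call these $p$ distinct numbers the \emph{entry times}. Since $\Sc_{i+1}\subseteq\Sc_i\cup\{s_i\}$, the atom $v$ lies in $\Sc_i$ whenever $j(v)<i\le m$. Therefore $\ell_k(v)=0$ if $j(v)<k$, and
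\begin{equation}\label{eq:expand}
\ell_k(x_m)=\sum_{v:\ j(v)\ge k}\alpha_v\,\ell_k(v).
\end{equation}
Define
\[
t_k:=\sum_{v:\ j(v)\ge k}\alpha_v,\qquad t_m:=0,\qquad \psi_k:=\frac{t_k}{\eps_k}.
\]

\emph{Lower bounding $\psi_k$.} By \eqref{eq:expand} and Lemma~\ref{lem:basic}(i),
\[
t_kg_k\ge\ell_k(x_m)\ge h_k-h_m\ge h_k-h_{k+1}\ge g_k^2/2 .
\]
Hence $t_k\ge g_k/2\ge\eps_k/(4R)$, that is,
\begin{equation}\label{eq:psilow}
\psi_k\ge\frac1{4R}.
\end{equation}
In particular $t_{m-1}>0$, so $m-1$ is an entry time.

\emph{Upper bounding $\psi_k$ at an entry time.} As $f(x_m)<f(x_k)$, definition \eqref{eq:mu} gives $\ell_k(x_m)\le2\Gamma g_k^2$. Every $v\in\Sc_m$ satisfies $\ip{\nabla f(x_m)}{v-x_m}=0$. So Lemma~\ref{lem:basic}(ii) with $y=x_m$ gives $\ell_k(v)\ge-3\Gamma g_k$ on $\Sc_m$. If $k$ is an entry time, its atom is $s_k$, and \eqref{eq:expand} yields
\[
\alpha_{s_k}g_k=\ell_k(x_m)-\sum_{v:\ j(v)>k}\alpha_v\ell_k(v)\le2\Gamma g_k^2+3\Gamma g_k\,t_{k+1}.
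\]
Using $g_k\le\eps_k$, we obtain $t_k=\alpha_{s_k}+t_{k+1}\le2\Gamma\eps_k+4\Gamma t_{k+1}$. For $k=m-1$ this says $\psi_{m-1}\le2\Gamma$. For an entry time $k\le m-2$, we use $\eps_k\ge\eps_{k+1}$ and then \eqref{eq:psilow} to get
\[
\psi_k\le2\Gamma+4\Gamma\psi_{k+1}\le12R^3\,\psi_{k+1}.
\]

\emph{All other times.} If $k\le m-2$ is not an entry time, then $t_k=t_{k+1}$. So \eqref{eq:rate} gives $\psi_k\le e^{-1/(8\Gamma)}\psi_{k+1}$.

\emph{Combining the bounds.} At most $p-1$ of the indices $1,\dots,m-2$ are entry times. Multiplying the inequalities gives
\[
\frac1{4R}\le\psi_1\le2R^2\,(12R^3)^{p-1}\exp\Big(-\frac{m-1-p}{8\Gamma}\Big).
\]
Therefore $m\le1+p+8p\Gamma\ln(12\Gamma^{3/2})\le12p\Gamma\ln(7\Gamma)$. The last step uses $1+p\le2p\Gamma$ and $8\ln(7^{3/2}/12)>2$.

\emph{Termination.} As long as the algorithm has not stopped, $\ell_i$ vanishes on $\Sc_i$ and is positive at $s_i$. By induction every $\Sc_i$ is affinely independent, so $p\le n+1$ and the algorithm stops. Its last iterate is a minimizer with positive weight on each of its atoms. These atoms therefore lie in $\F$, and there are at most $d+1$ of them.
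\end{proof}

\subsection{Combinatorial Polytopes}

\begin{proof}[Proof of Corollary~\ref{cor:lattice}]
\emph{The facial distance.} Let $\G$ be a nonempty proper face. Among the inequalities that are tight on all of $\G$, choose a maximal family with linearly independent normals. It has at most $n$ members, and a point of $\D$ lies in $\G$ exactly when all of them are tight at that point. Let $a$ be the sum of their normals, so $\norm{a}_2\le\Delta n^{3/2}$.

The face $\G$ contains an integer point, so the chosen inequalities have integer slack at every atom. Hence $a^\top(y-v)\ge1$ for all $y\in\G$ and $v\in\V\setminus\G$. The Euclidean facial distance is thus at least $1/(\Delta n^{3/2})$. Since $M\le K\sqrt n$, Lemma~\ref{lem:interp} gives $\Gamma\le\kappa K^2\Delta^2n^4$. For $\{x\in[0,1]^n:Ax=b\}$, each face is obtained by fixing coordinates. There we can take $a\in\{0,\pm1\}^n$, which gives $\Gamma\le\kappa n^2$.

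\emph{Counting operations.} Theorem~\ref{thm:prune} with $d\le n$ bounds the number $N$ of major cycles. Each linear system either ends a major cycle or leads to a deletion, and there are at most $N$ deletions. So at most $2N$ systems are solved, each of size $O(n)$.

\emph{Encoding lengths.} Each vector $\lambda$ solves a linear system built from $Q$, $c$ and at most $n+1$ atoms. Gaussian elimination finds it in strongly polynomial time, and its encoding length is polynomial. When an atom $v$ blocks the move, the new weights are proportional to $\alpha_v\lambda-\lambda_v\alpha$. This expression is bilinear in $(\alpha,\lambda)$. If both vectors are represented by integer multiples, each update therefore adds only polynomially many bits to $\alpha$. A major cycle has at most $n+1$ updates and ends with $\alpha=\lambda$, so these lengths do not accumulate between cycles.
\end{proof}

\section{Finite Termination When All Atoms Are Kept}

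\subsection{A Minimizer Near the Stored Atoms}

The following lemma is an instance of the standard passage from a gradient inequality to an error bound; see for example \cite{BNPS17}.

\begin{lemma}\label{lem:near}
Let $\Sc\subseteq\V$ be finite and let $x\in\conv(\Sc)$. Then $f$ has a minimizer of the form $(1-t)u+ty$ with $u\in\conv(\Sc)$, $y\in\D$, $t\in[0,1]$ and $t\le3R\,\eps(x)$.
\end{lemma}

\begin{proof}
Let $(t,u,y)$ minimize $\eps((1-t)u+ty)+t/(3R)$ over the compact set $[0,1]\times\conv(\Sc)\times\D$. Comparing with $(0,x,x)$ shows that $t\le3R\,\eps(x)$.

Suppose that $z:=(1-t)u+ty$ is not optimal. Expand $u$ over $\Sc$ and $y$ over $\V$, and let $\Sc'$ be the set of atoms with positive weight in the resulting expansion of $z$. Choose $v\in\Sc'$ and $s\in\V$ attaining $g(z,\Sc')$. For small $\gamma>0$, the point $z+\gamma(s-v)$ has a representation of the same form with parameter at most $t+\gamma$. By \eqref{eq:PL}, the derivative of $\eps$ in this direction is $-g(z,\Sc')/\eps(z)\le-1/(2R)$. The penalty grows at rate at most $1/(3R)$, which contradicts minimality.
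\end{proof}

\subsection{Termination Proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Put
\[
r:=d+1,\qquad q:=(20r\Gamma)^{-3},\qquad B:=\lceil864\,\Gamma\ln(20r\Gamma)\rceil,\qquad N:=1+2rB .
\]
Suppose, for a contradiction, that $h_k>2\eta$ for all $k\le N$. Then $\eta<\eps_k^2/4$ for these $k$.

\emph{Estimates at one iterate.} Let $1\le k\le N$, and let $x_k^*$ be the minimizer that Lemma~\ref{lem:near} gives for $\Sc_k$ and $x_k$. Since $\ell_k\le\eta$ on $\Sc_k$,
\[
\eps_k^2/2=h_k\le\ell_k(x_k^*)\le\eta+3R\eps_kg_k .
\]
It follows that $\eta<\eps_k^2/4<3R\eps_kg_k$, and so
\begin{equation}\label{eq:fc}
g_k\ge\frac{\eps_k}{12R},\qquad \eta\le3R\eps_kg_k,\qquad \ell_k(x_k^*)\le72\Gamma g_k^2 .
\end{equation}
By Lemma~\ref{lem:basic}(i), $h_{k+1}\le(1-\frac1{144\Gamma})h_k$. Hence $\eps_{k+B}\le q\,\eps_k$ whenever $k+B\le N$.

The set $\{v\in\D:\ip{\nabla f(x_k^*)}{v-x_k^*}=0\}$ is a face of $\D$. By convexity it contains every minimizer, so it contains $\F$. Lemma~\ref{lem:basic}(ii) with $y=x_k^*$ now gives
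\begin{equation}\label{eq:bounded}
|\ell_k(v)|\le73\,\Gamma g_k\qquad\text{for all }v\in\F .
\end{equation}

\emph{Each block finds an atom that stays nearly tight.} Let $k\ge1$ and $k':=k+B\le N$. We claim that there is an index $j$ with $k\le j<k'$ and $s_j\in\F$ such that
\begin{equation}\label{eq:tight}
|\ell_m(s_j)|\le24\,rRq\,g_m\qquad\text{for all }k'\le m\le N .
\end{equation}
Write $x^*:=x^*_{k'}=(1-t)u+ty$, where $t\le3Rq\,\eps_k\le\eps_k/8$. As $t<1$ and $\F$ is a face, $u$ lies in $\F\cap\conv(\Sc_{k'})=\conv(\Sc_{k'}\cap\F)$. By Carath\'eodory's theorem, $(1-t)u=\sum_v\beta_vv$ for at most $r$ atoms $v\in\Sc_{k'}\cap\F$, with weights $\beta_v\ge0$ that sum to $1-t$. Evaluating $\ell_k$ at $x^*$ gives
\[
h_k\le\ell_k(x^*)\le\eta+g_k\Big(t+\sum_{v\notin\Sc_k}\beta_v\Big).
\]
Since $h_k-\eta\ge\eps_k^2/4$ and $g_k\le\eps_k$, the bracket is at least $\eps_k/4$. So some atom $v\notin\Sc_k$ has $\beta_v\ge\eps_k/(8r)$. This atom equals $s_j$ for some $k\le j<k'$.

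Now let $k'\le m\le N$. No atom is discarded, so $\ell_m\le\eta$ on $\Sc_{k'}$. Thus
\[
\eta\le h_m\le\ell_m(x^*)\le\beta_{s_j}\ell_m(s_j)+\eta+tg_m ,
\]
which gives $\ell_m(s_j)\ge-tg_m/\beta_{s_j}\ge-24rRq\,g_m$. In the other direction, \eqref{eq:fc} and $\eps_m\le q\,\eps_k\le q$ give $\ell_m(s_j)\le\eta\le3Rq\,g_m$. This proves \eqref{eq:tight}.

\emph{The rank bound.} Apply the claim to the $2r$ consecutive blocks that start at $k=1$. This gives indices $j_1<\dots<j_{2r}$. Consider the $2r\times2r$ matrix
\[
A_{ab}:=\ell_{j_a}(s_{j_b})/g_{j_a}.
\]
Its rows are affine functions evaluated at points of $\F$, so its rank is at most $r$. Write $A=U+E$, where $U$ is upper triangular and $E$ is strictly lower triangular. The diagonal entries of $U$ equal $1$.

By \eqref{eq:bounded}, all singular values of $U$ are at most $2r\cdot73\Gamma$. By \eqref{eq:tight}, $\norm{E}_2\le2r\cdot24rRq$. As $U+E$ has rank at most $r$, the $r$ smallest singular values of $U$ are at most $\norm{E}_2$. Therefore
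\[
1=\det U\le\big(7008\,r^3\,\Gamma^{3/2}q\big)^r<1,
\]
which is the desired contradiction.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Tightness of the Product $d\,\Gamma$}

The algorithms will fit the coordinates of the target one at a time. For each coordinate they first collect $m$ long atoms that help only slightly. They then find one short atom that makes all $m$ of them unnecessary.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.} Let $P:=d-m$ and $\rho:=m^{-1/2}$. Let $e_1,\dots,e_P,z_1,\dots,z_m$ be an orthonormal basis of $\R^d$. Choose a finite subset $\mathcal U$ of the ball of radius $\rho/8$ around $0$ whose convex hull contains the ball of radius $\rho/16$ around $0$. The atoms are $x_0:=0$, the points of $\mathcal U$, and
\[
a_{p,i}:=\rho e_p+z_i,\qquad b_p:=\tfrac\rho2e_p\qquad(1\le p\le P,\ 1\le i\le m).
\]
The target is $w:=\sum_pw_pe_p$ with $w_p:=\rho\,8^{-p-1}$. Then $\norm{w}_2\le\sum_pw_p<\rho/32$, so $\D$ contains the ball of radius $\rho/32$ around $w$. Also $M^2\le8$. Lemma~\ref{lem:interp}(b) gives $\Gamma\le2^{13}m$.

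\emph{The iterates.} For $p\le P$ and $I\subseteq\{1,\dots,m\}$, put $\omega:=w_p/(1+|I|\rho^2)\in[w_p/2,w_p]$ and
\[
x(p,I):=\sum_{l<p}\frac{2w_l}{\rho}\,b_l+\sum_{i\in I}\rho\omega\,a_{p,i}.
\]
The coefficients are positive and sum to at most $2\sum_lw_l/\rho<1$. We give the remaining weight to the atom $0$. Note that $x(1,\emptyset)=x_0$, and define $x(P+1,\emptyset):=w$ by the same formula. For $p\le P$ the residual is
\[
y:=w-x(p,I)=\omega\Big(e_p-\rho\sum_{i\in I}z_i\Big)+\sum_{l>p}w_le_l .
\]
It satisfies $\norm{y}_2^2\le2\omega^2+w_p^2/63\le4\omega^2$. It is orthogonal to the atoms used by $x(p,I)$, so the oracle at this point maximizes $\ell(v)=\ip{y}{v}$. The values are as follows:
\begin{itemize}
\item $\ell(a_{p,i})=\rho\omega$ for $i\notin I$, and $\ell(b_p)=\rho\omega/2$;
\item $\ell\le\rho w_{p+1}\le\rho\omega/4$ on the atoms $a_{l,i}$ and $b_l$ with $l>p$;
\item $\ell\le\frac\rho8\norm{y}_2\le\rho\omega/4$ on $\mathcal U$;
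\item $\ell\le0$ on $0$, on $a_{p,i}$ for $i\in I$, and on the atoms $a_{l,i}$ and $b_l$ with $l<p$.
\end{itemize}
So the oracle returns some $a_{p,i}$ with $i\notin I$ while one exists, and otherwise it returns $b_p$. We claim that the next iterate is $x(p,I\cup\{i\})$ in the first case and $x(p+1,\emptyset)$ in the second.

In both cases the claimed point is a convex combination of the previously active atoms and the new one, and its residual is orthogonal to all of them. It is therefore the minimizer over their affine hull, and both pruning algorithms return it. In the second case they delete the atoms $a_{p,i}$, whose weights are now zero. By the last item of the list, the claimed point is also optimal over all atoms found so far; for the final point $w$ this is trivial. So the fully-corrective algorithm returns it too.

Each value of $p$ takes $m+1$ iterations, and $w$ is first reached after $P(m+1)$ iterations.
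\end{proof}

\subsection{Away Steps}

\begin{proof}[Proof of Proposition~\ref{prop:away}]
The simplex has $M^2=2$ and facial distance $\min_{1\le j\le3}\big(\frac1j+\frac1{4-j}\big)^{1/2}=1$, so $\Gamma\le2$. Each iteration of the away-step algorithm performs a line search on a line through the current point and a vertex.

\emph{A run that does not terminate.} First run the algorithm on the triangle $T:=\conv\{e_1,e_2,e_3\}$, with a target $c\in T$ near the barycenter such that $c_1\ne c_2$ and $c_2>c_3$. The first step gives $x_1=(c_1+\frac{c_3}2,\,c_2+\frac{c_3}2,\,0,\,0)$. The second step moves toward $e_3$. It misses $c$, because it multiplies the difference of the first two coordinates by a factor less than $1$.

As $c$ tends to the barycenter, $\norm{x_2-c}_2$ tends to $0$. We can thus fix $c$ so that the closed disc of this radius around $c$ lies in the relative interior of $T$, and so that $\ip{e_i-x}{e_j-x}\ne0$ for all $i,j\le3$ and all $x$ in the disc.

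Every iterate $x_k$ with $k\ge2$ lies in the disc. The line search that produced it was therefore not truncated, and $x_k-c$ is orthogonal to $e_j-x_k$ for some $j$. If $x_{k+1}=c\ne x_k$, then $x_k-c$ would be a nonzero multiple of some $e_i-x_k$. This contradicts the choice of the disc. So $x_k\ne c$ for all $k$, however ties are broken.

\emph{Hiding the fourth vertex.} Let $w:=c+\theta\big(e_4-\frac13(e_1+e_2+e_3)\big)$ for a small $\theta>0$. On $T$, the objectives with targets $w$ and $c$ differ by a constant. At a point $x\in T$, the oracle for $w$ can return $e_4$ only if every coordinate of $c-x$ is at most $4\theta/3$. There are finitely many runs of length $N$ on $T$, and at each of their iterates some coordinate of $c-x$ is positive. For $\theta$ small enough, $e_4$ is therefore not visited in the first $N$ iterations, although $w_4=\theta>0$.
\end{proof}

\end{document}
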